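# Short Proofs of the Approximation Guarantees of Stochastic Greedy Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy algorithms for subset selection often make choices that are only approximately the best, by a random factor. Qian, Yu and Tang proved three guarantees for such algorithms, covering non-submodular functions, non-monotone functions and $p$-system constraints. This paper derives all three directly from the definitions. The first needs only the classical greedy argument. The two longer proofs are each replaced by a single step: a telescoping sum for non-monotone functions, and a count of items above a threshold for $p$-systems. In both cases the simpler proof gives a stronger bound, and the $p$-system bound is tight for integer $p$.

## 1 Introduction

Subset selection asks for a feasible subset of $n$ items that maximizes an objective $f$. If $f$ is monotone and submodular and at most $k$ items may be chosen, the greedy algorithm attains the ratio $1-1/e$ [Nemhauser *et al.*, 1978]. Sampling or noise, however, may prevent it from finding the best item. Hassidim and Singer [2017] modeled this by letting each step secure a random fraction, with mean $\mu$, of the best marginal gain.

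Qian *et al.* [2018] carried this model beyond submodularity, using three parameters $\gamma$, $\lambda$ and $\alpha$ recalled in Section 2. Their main results are three theorems. We prove each under its original hypotheses and keep their numbering.

- Monotone $f$ under a size constraint: the ratio $1-e^{-\mu\gamma_{\min}}$ (**Theorem 1**). We claim no new idea here.
- Non-monotone $f$ under a size constraint: expected value at least $\frac{\mu}{e}OPT+\mu\binom k2\lambda_{V,2}$ (**Theorem 2**). This implies their bound, whose additive term is $\mu\left(\binom n2\lambda_{V,2}+\lambda_{\min}\right)$. The proof uses no sampling lemma, solves no recursion and has no case distinction.
- Monotone $f$ under a $p$-system constraint: the ratio $\frac{\alpha\mu}{p+\alpha\mu}$ (**Theorem 3**). This implies their ratio $\frac{\alpha^2\mu}{p+\alpha^2\mu}$. The proof uses no assignment of optimal items to iterations and no rearrangement lemma.

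The proofs of these theorems rely on no cited result. Each section begins with the closest earlier arguments and says what is borrowed from them.

## 2 Preliminaries

Let $V$ be a set of $n$ items and let $f:2^V\to\mathbb R$ be non-negative. We write $f_A(T)=f(A\cup T)-f(A)$ and identify $v$ with $\{v\}$. Thus $f_A(v)=0$ for $v\in A$. The function is *monotone* if all marginal gains $f_A(v)$ are non-negative. We state the two submodularity ratios as inequalities, which avoids zero denominators.

**Definition 1** ($\gamma$-Submodularity Ratio [Das and Kempe, 2011]). *For monotone $f$, $\gamma_{S,k}$ is the largest $\gamma\in[0,1]$ such that $\sum_{v\in T}f_A(v)\ge\gamma f_A(T)$ whenever $A\subseteq S$, $|T|\le k$ and $T\cap A=\emptyset$.*

**Definition 2** ($\lambda$-Submodularity Index [Zhou and Spanos, 2016]). *$\lambda_{S,k}$ is the minimum of $\sum_{v\in T}f_A(v)-f_A(T)$ over all $A\subseteq S$ and all $T$ with $|T|\le k$ and $T\cap A=\emptyset$.*

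**Definition 3** ($\alpha$-Submodularity Ratio [Zhang and Vorobeychik, 2016]). *For monotone $f$, $\alpha$ is the largest number in $[0,1]$ such that $f_A(v)\ge\alpha f_B(v)$ whenever $A\subseteq B$ and $v\notin B$.*

Taking $T=\emptyset$ shows that $\lambda_{S,k}\le0$. The inequality in Definition 3 also holds for $v\in B$, since its right side is then zero. We let $\gamma_{\min}$ and $\lambda_{\min}$ be the minima of $\gamma_{S,k}$ and $\lambda_{S,k}$ over $|S|=k-1$.

An *independence system* is a non-empty family $\mathcal I\subseteq2^V$ closed under taking subsets. Its members are called *independent*. A *basis* of $W\subseteq V$ is a maximal independent subset of $W$. The family is a *$p$-system*, for a real $p\ge1$, if $|B|\le p|B'|$ for any two bases $B,B'$ of the same set.

**Definition 4** (Subset Selection). *Maximize $f(S)$ over $S\in\mathcal I$. A size constraint is the case $\mathcal I=\{S:|S|\le k\}$, where $1\le k\le n$.*

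Throughout, $S^*$ is an optimal set and $OPT=f(S^*)$. Each algorithm starts from $S_0=\emptyset$ and adds one item per iteration, and $S_i$ is its set after $i$ iterations. Iteration $i$ first draws $\xi_i\in(0,1]$ from a distribution with mean $\mu$, independently of the past. A choice that the algorithm leaves open may depend on everything that has happened so far.

## 3 Non-submodular Functions

We begin with a monotone objective and a size constraint.

> **Algorithm 1** (STOCHASTIC-STANDARD-GREEDY). For $i=0,\dots,k-1$, add to $S_i$ any $v\notin S_i$ with $f_{S_i}(v)\ge\xi_{i+1}\max_{u\notin S_i}f_{S_i}(u)$. Return $S_k$.

It suffices to apply the usual gap argument [Nemhauser *et al.*, 1978; Das and Kempe, 2011] to each run, in the spirit of [Hassidim and Singer, 2017].

**Theorem 1.** *For monotone $f$ and a size constraint, Algorithm 1 satisfies*
$$\mathbb E[f(S_k)]\ge(1-e^{-\mu\gamma_{\min}})\cdot OPT.$$

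*Proof.* Let $r_i=OPT-f(S_i)$. For $i<k$, the set $S_i$ is contained in a set of size $k-1$. Definition 1 and monotonicity therefore give
$$k\max_{u\notin S_i}f_{S_i}(u)\ge\sum_{v\in S^*\setminus S_i}f_{S_i}(v)\ge\gamma_{\min}r_i .$$
Hence $r_{i+1}\le(1-\gamma_{\min}\xi_{i+1}/k)\,r_i$. These factors are non-negative and independent, so
$$\mathbb E[r_k]\le(1-\mu\gamma_{\min}/k)^k\,r_0\le e^{-\mu\gamma_{\min}}OPT.\qquad\square$$

## 4 Non-monotone Functions

Now let $f$ be any non-negative function, again under a size constraint. As in [Buchbinder *et al.*, 2014; Qian *et al.*, 2018], $V$ contains $2k$ dummy items whose marginal gains are always zero.

> **Algorithm 2** (STOCHASTIC-RANDOM-GREEDY). For $i=0,\dots,k-1$, choose any $k$-item set $U_i\subseteq V\setminus S_i$ with
> $$\sum_{v\in U_i}f_{S_i}(v)\ge\xi_{i+1}\max_{U\subseteq V\setminus S_i,\,|U|=k}\ \sum_{v\in U}f_{S_i}(v),$$
> and add a uniformly random item of $U_i$ to $S_i$. Return $S_k$.

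The proof of Qian *et al.* [2018] follows Buchbinder *et al.* [2014]. It bounds inclusion probabilities, applies a sampling lemma of Zhou and Spanos [2016] to an auxiliary function, and solves a recursion separately for $\mu<1$ and $\mu=1$.

For the exact algorithm and a multiplicative relaxation of submodularity, Santiago and Yoshida [2020] replaced the sampling lemma by a one-step bound on $f(S_i\cup S^*)$; see also [Chen *et al.*, 2024]. They then solve two recursions in turn. Lemma 1 is the additive, stochastic form of their one-step bounds. We solve neither recursion, because one weighted sum of the two telescopes. Time-dependent potentials are a familiar tool in this area [Harshaw *et al.*, 2019; Du, 2022].

Write
$$q=1-1/k,\qquad\lambda=\lambda_{V,k},\qquad a_i=\mathbb E[f(S_i)],\qquad b_i=\mathbb E[f(S_i\cup S^*)].$$

**Lemma 1.** *For $0\le i<k$,*
$$a_{i+1}\ge qa_i+\frac\mu k(b_i+\lambda)\qquad\text{and}\qquad b_{i+1}\ge qb_i+\frac\lambda k .$$

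*Proof.* For any $A,T\subseteq V$ with $|T|\le k$, Definition 2 applied to $T\setminus A$ gives
$$\sum_{v\in T}f_A(v)\ge f(A\cup T)-f(A)+\lambda.\tag{1}$$
Padding $S^*\setminus S_i$ with unused dummy items produces a candidate $U$ in Algorithm 2. Thus, by Eq. (1),
$$a_{i+1}-a_i\ge\frac\mu k\,\mathbb E\Big[\sum_{v\in S^*}f_{S_i}(v)\Big]\ge\frac\mu k(b_i-a_i+\lambda).$$
Since $\mu a_i\le a_i$, the first claim follows. The new item is uniform in $U_i$, so Eq. (1) and $f(S_i\cup S^*\cup U_i)\ge0$ give the second:
$$b_{i+1}-b_i=\frac1k\,\mathbb E\Big[\sum_{v\in U_i}f_{S_i\cup S^*}(v)\Big]\ge\frac1k(-b_i+\lambda).\qquad\square$$

The next lemma serves only to express the error through $\lambda_{V,2}$.

**Lemma 2.** $\lambda_{V,k}\ge\binom k2\lambda_{V,2}$.

*Proof.* For distinct $u,v\notin B$,
$$f_B(v)-f_{B\cup u}(v)=f_B(u)+f_B(v)-f_B(\{u,v\})\ge\lambda_{V,2}.$$
Let $T=\{v_1,\dots,v_m\}$ be disjoint from $A$, with $m\le k$. Adding $v_1,\dots,v_{j-1}$ to $A$ one at a time gives
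$$f_A(v_j)-f_{A\cup\{v_1,\dots,v_{j-1}\}}(v_j)\ge(j-1)\lambda_{V,2}.$$
Summing over $j$ yields $\sum_{v\in T}f_A(v)-f_A(T)\ge\binom m2\lambda_{V,2}\ge\binom k2\lambda_{V,2}$. $\square$

**Theorem 2.** *For non-negative $f$ and a size constraint, Algorithm 2 satisfies*
$$\mathbb E[f(S_k)]\ge\frac\mu e\cdot OPT+\mu\lambda_{V,k}\ge\frac\mu e\cdot OPT+\mu\binom k2\lambda_{V,2}.$$

*Proof.* Consider $k-i$ independent tosses of a coin that shows heads with probability $1/k$. Let $x_i$ be the probability of no head, and $y_i$ that of exactly one head. For $i<k$, conditioning on the first toss gives
$$x_i=qx_{i+1},\qquad y_i=qy_{i+1}+\frac{x_{i+1}}k .$$
Put $\Phi_i=x_ia_i+\mu y_ib_i$. By Lemma 1,
$$\Phi_{i+1}\ge qx_{i+1}a_i+\mu\Big(qy_{i+1}+\frac{x_{i+1}}k\Big)b_i+(x_{i+1}+y_{i+1})\frac{\mu\lambda}k\ge\Phi_i+\frac{\mu\lambda}k ,$$
where the last step uses $x_{i+1}+y_{i+1}\le1$ and $\lambda\le0$. Summing over $i$, and using $x_k=1$, $y_k=0$ and $b_0=OPT$, we get
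$$a_k=\Phi_k\ge\Phi_0+\mu\lambda\ge\mu y_0\,OPT+\mu\lambda .$$
Here $y_0=(1-1/k)^{k-1}\ge1/e$, with $0^0=1$. This proves the first inequality, and Lemma 2 gives the second. $\square$

**Remark 1.** *Since $k\le n$ and $\lambda_{V,2},\lambda_{\min}\le0$, it follows that*
$$\mathbb E[f(S_k)]\ge\frac\mu e\cdot OPT+\mu\left(\frac{n(n-1)}2\lambda_{V,2}+\lambda_{\min}\right),$$
*which is Theorem 2 of [Qian et al., 2018].*

## 5 General Constraints

Finally, let $f$ be monotone and let $\mathcal I$ be a $p$-system. Call $v$ *addable* to $A$ if $v\notin A$ and $A\cup v\in\mathcal I$. Let $M_i$ be the largest marginal gain $f_{S_i}(v)$ of an item addable to $S_i$.

> **Algorithm 3** (STOCHASTIC-GENERAL-GREEDY). While some item is addable to $S_i$, add any such item $v$ with $f_{S_i}(v)\ge\xi_{i+1}M_i$. Return the final set $S$, which is a basis of $V$.

The number of iterations may be random, so we set $S_i=S$ and $M_i=0$ for $|S|\le i\le n$.

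The standard analyses assign the optimal items to iterations [Fisher *et al.*, 1978; Calinescu *et al.*, 2011]. Qian *et al.* [2018] partition $S^*$ by the time at which its items stop being addable, construct a decreasing sequence of gains, and apply a rearrangement lemma of Fisher *et al.* They lose a factor $\alpha$ twice.

For the exact algorithm on a matroid, Gatmiry and Gomez-Rodriguez [2018] obtained $\frac{\alpha}{1+\alpha}$ by pairing optimal items with selected ones, and noted that their method extends to matroid intersections; see also [Gong *et al.*, 2021]. We borrow their telescoping of $f(S\cup S^*)$, which loses $\alpha$ only once. In place of an assignment we compare level sets, an idea from the analysis of linear objectives [Jenkyns, 1976; Korte and Hausmann, 1978]. The comparison does not require the gains $M_i$ to decrease or $p$ to be an integer.

**Lemma 3.** *In every run of Algorithm 3,*
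$$\alpha\,(OPT-f(S))\le p\sum_{i=0}^{n-1}M_i .$$

*Proof.* List $S^*=\{o_1,\dots,o_m\}$ in any order, and put $w_j=\alpha f_{S\cup\{o_1,\dots,o_{j-1}\}}(o_j)\ge0$. By telescoping and monotonicity, $\sum_jw_j\ge\alpha(OPT-f(S))$.

Fix $t>0$. Let $H=\{o_j:w_j>t\}$, and let $r$ be the first index with $M_r\le t$, which exists because $M_n=0$. By Definition 3, each $o_j\in H$ has $f_{S_r}(o_j)\ge w_j>M_r$, so it is not addable to $S_r$. Hence $S_r$ is a basis of $S_r\cup H$. The independent set $H$ extends to a basis of the same set, so
$$|\{j:w_j>t\}|\le p|S_r|\le pr\le p\,|\{i:M_i>t\}|.$$
Integrating over $t\in(0,\infty)$ gives $\sum_jw_j\le p\sum_iM_i$. $\square$

**Theorem 3.** *For monotone $f$ and a $p$-system constraint, Algorithm 3 satisfies*
$$\mathbb E[f(S)]\ge\frac{\alpha\mu}{p+\alpha\mu}\cdot OPT.$$

*Proof.* Given $S_i$, the expectation of $f(S_{i+1})-f(S_i)$ is at least $\mu M_i$. This remains true after the algorithm stops, when both are zero. Summing over $i$, and using $f(\emptyset)\ge0$ and Lemma 3,
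$$\mathbb E[f(S)]\ge\mu\,\mathbb E\Big[\sum_{i=0}^{n-1}M_i\Big]\ge\frac{\alpha\mu}p\big(OPT-\mathbb E[f(S)]\big).$$
Rearranging completes the proof. $\square$

**Remark 2.** *Since $\alpha^2\le\alpha$, this ratio is at least $\frac{\alpha^2\mu}{p+\alpha^2\mu}$, which gives Theorem 3 of [Qian et al., 2018]. One cannot replace $\alpha$ by $\gamma$: for each $\gamma<1$, even the exact algorithm has no constant ratio on matroids [Feldman and Ward, 2026].*

**Remark 3.** *The ratio is tight for every integer $p\ge1$ and all $\alpha,\mu\in(0,1]$.*

To see this, take a graph consisting of $m\ge2$ disjoint stars, each with a center and $p$ leaves, and $m$ isolated vertices. Its independent sets form a $p$-system, because a basis of $W$ has between $1$ and $p$ vertices in each component that meets $W$. Let $Z$ be the set of leaves, and define
$$f(A)=\mu\min\{m,|A\setminus Z|\}+h(|A\cap Z|),$$
where $h(0)=0$ and $h(j)=1+(j-1)/\alpha$ for $j\ge1$. The first leaf has gain $1$, later leaves have gain $1/\alpha$, and the gains of other items never increase. So the ratio in Definition 3 is exactly $\alpha$.

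If $\xi_i\equiv\mu$, the algorithm may choose the $m$ centers first, and then it ends with value $\mu m$. The leaves together with the isolated vertices have value $\mu m+1+(pm-1)/\alpha$. The quotient tends to $\frac{\alpha\mu}{p+\alpha\mu}$ as $m\to\infty$.

## 6 Applications of Approximation Guarantees

Any lower bound on $\alpha$ can be inserted into Theorem 3. We illustrate the gain with Bayesian experimental design. Let $X$ be a matrix with unit columns $\boldsymbol x_1,\dots,\boldsymbol x_n$ and largest singular value $\sigma_1$, and let $X_S$ consist of the columns indexed by $S$. For $\beta,\delta>0$, the A-optimality objective is
$$f(S)=\operatorname{tr}(\beta^{-2}I)-\operatorname{tr}\big((\beta^2I+\delta^{-2}X_SX_S^T)^{-1}\big).$$
Put $\kappa=1+\sigma_1^2/(\beta\delta)^2$. The following bound is Lemma 5 of [Qian *et al.*, 2018], and it too has a short proof.

**Lemma 4.** *The A-optimality objective is monotone, with $\alpha\ge\kappa^{-2}$.*

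*Proof.* For $v\notin S$ and $t\in[0,1]$, the matrix $B_t=\beta^2I+\delta^{-2}(X_SX_S^T+t\boldsymbol x_v\boldsymbol x_v^T)$ has all its eigenvalues in $[\beta^2,\kappa\beta^2]$. Differentiating $-\operatorname{tr}(B_t^{-1})$ gives
$$f_S(v)=\delta^{-2}\int_0^1\boldsymbol x_v^TB_t^{-2}\boldsymbol x_v\,dt .$$
Thus every such gain lies between $\kappa^{-2}\delta^{-2}\beta^{-4}$ and $\delta^{-2}\beta^{-4}$. $\square$

Under a $p$-system constraint, the resulting guarantee improves from $\frac{\mu}{\mu+p\kappa^4}$ to $\frac{\mu}{\mu+p\kappa^2}$.

## 7 Conclusion

All three guarantees of Qian *et al.* [2018] have short proofs from the definitions. For non-monotone functions, the constant $1/e$ bounds the probability of exactly one head in $k$ tosses, and the coefficient of $\lambda_{V,2}$ no longer depends on $n$. For $p$-systems, applying the basis inequality at each threshold gives the ratio $\frac{\alpha\mu}{p+\alpha\mu}$, which cannot be improved for integer $p$.

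## References

[Buchbinder *et al.*, 2014] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. In *SODA*, pages 1433–1452, 2014.

[Calinescu *et al.*, 2011] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011.

[Chen *et al.*, 2024] Y. Chen, A. Nath, C. Peng, and A. Kuhnle. Discretely beyond 1/e: Guided combinatorial algorithms for submodular maximization. *arXiv:2405.05202*, 2024.

[Das and Kempe, 2011] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, pages 1057–1064, 2011.

[Du, 2022] D. Du. Lyapunov function approach for approximation algorithm design and analysis: With applications in submodular maximization. *arXiv:2205.12442*, 2022.

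[Feldman and Ward, 2026] M. Feldman and J. Ward. On maximizing a weakly submodular function over a matroid constraint via the greedy algorithm. *arXiv:2609.05008*, 2026.

[Fisher *et al.*, 1978] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions – II. *Polyhedral Combinatorics*, pages 73–87, 1978.

[Gatmiry and Gomez-Rodriguez, 2018] K. Gatmiry and M. Gomez-Rodriguez. Non-submodular function maximization subject to a matroid constraint, with applications. *arXiv:1811.07863*, 2018.

[Gong *et al.*, 2021] S. Gong, Q. Nong, T. Sun, Q. Fang, D.-Z. Du, and X. Shao. Maximize a monotone function with a generic submodularity ratio. *Theoretical Computer Science*, 853:16–24, 2021.

[Harshaw *et al.*, 2019] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML*, pages 2634–2643, 2019.

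[Hassidim and Singer, 2017] A. Hassidim and Y. Singer. Robust guarantees of stochastic greedy algorithms. In *ICML*, pages 1424–1432, 2017.

[Jenkyns, 1976] T. A. Jenkyns. The efficacy of the 'greedy' algorithm. In *Proceedings of the 7th Southeastern Conference on Combinatorics, Graph Theory and Computing*, pages 341–350, 1976.

[Korte and Hausmann, 1978] B. Korte and D. Hausmann. An analysis of the greedy heuristic for independence systems. *Annals of Discrete Mathematics*, 2:65–74, 1978.

[Nemhauser *et al.*, 1978] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions – I. *Mathematical Programming*, 14(1):265–294, 1978.

[Qian *et al.*, 2018] C. Qian, Y. Yu, and K. Tang. Approximation guarantees of stochastic greedy algorithms for subset selection. In *IJCAI*, pages 1478–1484, 2018.

[Santiago and Yoshida, 2020] R. Santiago and Y. Yoshida. Weakly submodular function maximization using local submodularity ratio. In *ISAAC*, pages 64:1–64:17, 2020.

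[Zhang and Vorobeychik, 2016] H. Zhang and Y. Vorobeychik. Submodular optimization with routing constraints. In *AAAI*, pages 819–826, 2016.

[Zhou and Spanos, 2016] Y. Zhou and C. Spanos. Causal meets submodular: Subset selection with directed information. In *NIPS*, pages 2649–2657, 2016.
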